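# Reversible Subsampling: The Cost of Not Knowing the Data Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity subsampling aims to select from $N$ observations a subsample that behaves like an i.i.d. sample from a uniform or custom target. Its existing guarantee treats the data density as known and the subsample size as fixed. In this paper, we determine how many points are lost when the density must be learned from the same data. We consider log-linear models with $d$ arbitrary features and maximal leverage of order $K$, where $K=O(d)$ for common bases, and we propose a one-pass reversible subsampling (RS) algorithm. Suppose that some rule that knows the density can select $m$ points with small total variation error. Then the RS algorithm does so with $m(1-\tilde O(\sqrt{K/N}))-\tilde O(\sqrt m)$ points. This holds for every target and allows $K$ to be nearly as large as $N$. We also prove a lower bound for arbitrary feature maps. When $K=O(d)$, the two results show that the worst-case cost of not knowing the density is $\sqrt{dN}$ points, up to logarithmic factors.

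## 1. Introduction

When responses are expensive and unlabeled data are plentiful, one often wants to choose cases whose distribution differs from that of the data. Shang et al. (2023) proposed the diversity subsampling (DS) algorithm for this purpose. It estimates the data density $f$ and samples without replacement with weights $g/\hat f$, where $g$ is a uniform or custom target. Xie et al. (2023) use the same principle to select training data for language models.

Let $X_1,\dots,X_N$ be i.i.d. with density $f$, and let $G$ be the distribution with density $g$. A *selection rule* of size $n$ is a randomized procedure that returns distinct indices $j_1,\dots,j_n$. Its *error* is the total variation distance between the law of $(X_{j_1},\dots,X_{j_n})$ and $G^n$. If the error is at most $\delta$, every probability statement about an i.i.d. target sample applies to the subsample up to $\delta$. The goal of DS is to imitate an i.i.d. sample as far as the data allow, so we ask how large $n$ can be when $f$ is unknown.

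Shang et al. (2023) prove convergence in distribution for fixed $n$ and bounded $g/f$, with the true density in the weights. They also argue that uniformity on a region $\Omega$ must break down once $Nf_{\min,\Omega}|\Omega|$ points have been taken from it, which determines their *deviation point*. Analyses of importance resampling (Skare et al. 2003) and of the optimal selection of one point (Block and Polyanskiy 2023, Kurennoy et al. 2026) likewise assume known weights. Sampling correctors (Canonne et al. 2018) and sample amplification (Axelrod et al. 2024) transform samples without fully learning their distribution, but their outputs need not be observed points.

A direct plug-in analysis does not answer the question. An estimate of a $d$-parameter density typically has Kullback–Leibler (KL) error of order $d/N$. If the estimate is frozen and used to select $n$ points, the resulting error bound is of order $\sqrt{nd/N}$. This does not vanish when $n$ is proportional to $N$, even if $d=1$.

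We obtain three results. First, the RS algorithm reaches the deviation point up to a lower-order term, with negligible error, in dimensions up to $o(N/\log^3N)$ when $K=O(d)$ (Theorem 1). Second, for each density in the model and each target, it competes with the best rule that knows the density and sees all the data at once (Theorem 2). No bound on $g/f$ is needed. Third, the number of points that it loses is optimal up to logarithmic factors (Theorem 3). The main idea is to update the density estimate so that, with time read backward, it is *exactly* the conditional density of the current observation.

Section 2 describes the algorithm. Section 3 proves its guarantees, and Section 4 proves the lower bound. Section 5 concludes. The construction of the initial estimates is in Appendix A.

## 2. The RS Algorithm

Let $\nu$ be a known probability measure on a standard Borel space. Densities on this space are taken with respect to $\nu$. Let $T$ be a measurable feature map into $\mathbb R^d$, standardized so that

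$$E_\nu T=0,\qquad E_\nu TT^{\top}=I_d,\qquad |T(x)-T(z)|^2\le K\quad\text{for all }x,z. \tag{1}$$

It follows that $|T|^2\le K$ and $K\ge 2d$. We have $K=O(d)$ for histograms with comparable cells and for uniformly bounded orthonormal systems, such as Fourier features or monomials on $\{-1,1\}^q$. We assume that

$$f=f_\theta=e^{\theta\cdot T-\psi(\theta)},\qquad \theta\in\Theta=\{\theta:|\theta\cdot(T(x)-T(z))|\le B\text{ for all }x,z\}, \tag{2}$$

where $\theta$ is unknown, $\psi$ is the log-normalizer and $B>0$ is given. Thus $\nu$ is a guess of the data distribution that is correct within a constant factor. The target density $g$ is arbitrary and need not belong to the model. Throughout, $c,C,C_1,C_2$ are positive constants that depend only on $B$, and $c,C$ may change between occurrences.

For a step size $\eta>0$ and $v\in\mathbb R^d$, define the fitted density

$$p_v(x)=\frac{\exp\{v\cdot T(x)-\eta|T(x)|^2/2\}}{\int\exp\{v\cdot T-\eta|T|^2/2\}\,d\nu}. \tag{3}$$

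The algorithm takes a nominal size $0<m\le N$ and a tolerance $0<\delta\le1/2$. Put $\Lambda=\log(N/\delta)$. Divide the data into consecutive blocks $j=0,1,\dots$ of sizes

$$M_j=2^jM_0,\qquad M_0=\lceil C_1K\Lambda^3\rceil,$$

where the last block may be incomplete. For $j\ge1$, set

$$\eta_j=C_2\Lambda/M_{j-1},\qquad \varepsilon_j=6\sqrt{\eta_jK\Lambda}. \tag{4}$$

**Procedure 1 (RS Algorithm).**

*Input:* the data, $g$, $m$, $n$ and $\delta$.

1. Let the training list be the observations in block $0$.
2. For each block $j\ge1$, with $\eta=\eta_j$ in (3):
   - Compute an initial estimate $W$ from the training list by Procedure 2 (Appendix A).
   - For each observation $X_i$ in the block, in order:
     - Set $V_i\gets W+\eta T(X_i)$.
     - Retain $X_i$ with probability $\min\{1,\,e^{-\varepsilon_j}(m/N)\,g(X_i)/p_{V_i}(X_i)\}$.
     - Draw a synthetic point $Z_i\sim p_{V_i}$, and set $W\gets V_i-\eta T(Z_i)$.
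   - Replace the training list by the synthetic points of this block.

*Output:* the last $n$ retained observations, in reverse order. If fewer than $n$ were retained, output any $n$ observations.

Synthetic points are used only for estimation. Each observation requires $O(d)$ arithmetic operations on average, a bounded number of evaluations of $T$, $g$ and $p_v$, and at most one draw from each of $p_v$ and $\nu$.

***Connection to earlier methods.*** The retention step is acceptance-rejection sampling (von Neumann 1951) with an estimated proposal. As in the DS algorithm, the estimate is revised during selection. Apart from the quadratic term in (3), the revision is a stochastic gradient step for the likelihood, as in Younes (1988). Adaptive processes with explicit stationary laws also occur in self-repelling diffusions (Benaïm and Gauthier 2017) and rating systems (Bolsinova et al. 2022). Our use of time reversal follows the proof of Burke's theorem on departures from a queue (see Kelly 1979).

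## 3. Theoretical Performance Analysis

We first study one block that starts from a Gaussian estimate. Let $\pi$ be the Lebesgue density of $\mathcal N(\theta,\eta I)$, and define

$$\pi_x(v)=\pi(v-\eta T(x)),\qquad \mu(v)=\int\pi_z(v)f(z)\,\nu(dz).$$

**Lemma 1.** *Let $W_1\sim\pi$ be independent of $X_1,\dots,X_M$, which are i.i.d. with density $f$. Successively set $V_i=W_i+\eta T(X_i)$, draw $Z_i\sim p_{V_i}$, and set $W_{i+1}=V_i-\eta T(Z_i)$. Then:*

*(a) $Z_1,\dots,Z_M$ are i.i.d. with density $f$, and are independent of $W_{M+1}\sim\pi$.*

*(b) The variables $W_{M+1},Z_1,\dots,Z_M,X_{i+1},\dots,X_M$ determine $V_i$. Given these variables, $X_i$ has density $p_{V_i}$.*

*(c) Each $V_i$ has density $\mu$.*

*Proof.* By (2),

$$\pi_x(v)f(x)=\pi(v)e^{-\psi(\theta)}\exp\{v\cdot T(x)-\eta|T(x)|^2/2\}.$$

Consequently,

$$\pi_x(v)f(x)=\mu(v)p_v(x). \tag{5}$$

Applying (5) at $x_i$ and at $z_i$ gives

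$$\pi(w_i)f(x_i)p_{v_i}(z_i)=\pi(w_{i+1})f(z_i)p_{v_i}(x_i).$$

The joint density of $W_1$, the observations and the synthetic points is therefore

$$\pi(w_1)\prod_{i=1}^Mf(x_i)p_{v_i}(z_i)=\pi(w_{M+1})\prod_{i=1}^Mf(z_i)p_{v_i}(x_i). \tag{6}$$

For fixed $x_i$ and $z_i$, the change of variable from $w_1$ to $w_{M+1}$ is a translation. Moreover,

$$v_i=w_{M+1}+\eta\sum_{k\ge i}T(z_k)-\eta\sum_{k>i}T(x_k)$$

does not involve $x_1,\dots,x_i$. Integrating the right side of (6) over $x_1,x_2,\dots$ in this order proves (a) and (b). Part (a), applied to the first $i-1$ steps, gives $W_i\sim\pi$. Since $X_i$ is independent of $W_i$, part (c) follows. ∎

Part (b) is the reason that estimation errors do not accumulate. Part (a) allows each block to be used for selection and still supply a full training sample for the next block. The following auxiliary lemma, proved in Appendix A, provides the Gaussian start.

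**Lemma 2.** *There are constants $C_1\ge C_2$ such that the following holds whenever $C_1K\Lambda^3\le M\le N$. From $M$ i.i.d. points with density $f_\theta$, $\theta\in\Theta$, Procedure 2 returns an estimate whose law is within total variation distance $\delta/N$ of $\mathcal N(\theta,\eta I)$, where $\eta=C_2\Lambda/M$.*

We measure the extent to which the requested sample exceeds the available data by the *shortfall* $H$, defined by

$$H^2=\int\big(\sqrt{mg}-\sqrt{Nf}\big)_+^2\,d\nu. \tag{7}$$

In particular, $H=0$ if $mg\le Nf$.

**Theorem 1.** *Assume (1) and (2), and let $g$ be any density. If*

$$1\le n\le m\left(1-C\Lambda\sqrt{\frac KN}-C\Lambda^3\frac KN\right)-3\sqrt{m\Lambda}, \tag{8}$$

*then the error of the RS algorithm is at most $\delta+4H$.*

*Proof.* For sufficiently large $C$, condition (8) implies $N>M_0$ and $N\ge8$.

We first modify the algorithm for the purpose of analysis. At the start of each block, replace the output of Procedure 2 by an exactly Gaussian variable, using a maximal coupling that depends only on that output and on fresh randomness. By induction and Lemma 1(a), each training list in the modified process is i.i.d. with density $f$. By Lemma 2, the original and modified processes agree except with probability $(\delta/N)\log_2N$. We work with the modified process from now on.

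For an index $i$ in block $j\ge1$, let $\mathcal G_i$ be generated by:

- all variables of the later blocks;
- the synthetic points and final estimate of block $j$;
- the observations and retention decisions that follow $i$ in block $j$.

These $\sigma$-fields increase as $i$ decreases. The later blocks depend on block $j$ only through its synthetic points, and retention decisions do not affect the estimates. Lemma 1(b) therefore shows that $V_i$ is $\mathcal G_i$-measurable and that $X_i$ has conditional density $p_{V_i}$ given $\mathcal G_i$. Define

$$a_i=e^{-\varepsilon_j}\frac mN g,\qquad b_i=\min\{a_i,p_{V_i}\},\qquad \alpha_i=\int a_i\,d\nu,\qquad\beta_i=\int b_i\,d\nu.$$

Given $\mathcal G_i$, the point $X_i$ is retained with probability $\beta_i$. Given also that it is retained, it has density $b_i/\beta_i$.

Next we compare $b_i$ with $a_i$. By (5) and Lemma 1(c),

$$E\int(\sqrt{a_i}-\sqrt{b_i})^2d\nu=\iint\Big(\sqrt{a_i(x)\mu(v)}-\sqrt{f(x)\pi_x(v)}\Big)_+^2dv\,\nu(dx).$$

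The function $u\mapsto(\sqrt u-\sqrt{u_0})_+^2$ is convex. By Jensen's inequality, we obtain an upper bound by replacing $\mu$ with $\pi_z$ and averaging over $z\sim f$.

Under $\pi_z$, the variable $\zeta=\log(\pi_z/\pi_x)$ is $\mathcal N(t^2/2,t^2)$, where $t^2=\eta_j|T(x)-T(z)|^2\le\eta_jK\le\varepsilon_j$. As in the analysis of the Gaussian mechanism (Dwork and Roth 2014),

$$P(\zeta>\varepsilon_j)\le e^{-\varepsilon_j^2/(8\eta_jK)}\le e^{-4\Lambda}.$$

After the replacement, the integrand is

$$\pi_z(v)\Big(\sqrt{e^{-\varepsilon_j}mg(x)/N}-\sqrt{e^{-\zeta}f(x)}\Big)_+^2 .$$

The squared factor is at most $(\sqrt{mg(x)/N}-\sqrt{f(x)})_+^2$ if $\zeta\le\varepsilon_j$, and it is always at most $mg(x)/N$. Summing over $i>M_0$ gives

$$\sum_iE\int(\sqrt{a_i}-\sqrt{b_i})^2d\nu\le H^2+me^{-4\Lambda}\le\bar H^2,\qquad \bar H=H+\delta/N. \tag{9}$$

List the retained points in reverse order and append independent draws from $G$, obtaining an infinite sequence $Y_1,Y_2,\dots$. Suppose that $Y_k$ is the observation $X_i$. Then $Y_1,\dots,Y_{k-1}$ are determined by $\mathcal G_i$, and the conditional density of $Y_k$ is $b_i/\beta_i$. The chain rule and convexity of KL divergence give

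$$\mathrm{KL}\big(\mathcal L(Y_1,\dots,Y_n)\,\|\,G^n\big)\le\sum_iE\big[\beta_i\,\mathrm{KL}(b_i/\beta_i\,\|\,g)\big].$$

We have $g=a_i/\alpha_i$ and $\beta_i\log(\beta_i/\alpha_i)\ge\beta_i-\alpha_i$. Also, $u\log u-u+1\le(1-u)^2\le4(1-\sqrt u)^2$ for $0\le u\le1$. Hence

$$\beta_i\,\mathrm{KL}(b_i/\beta_i\,\|\,g)\le\int\Big(b_i\log\frac{b_i}{a_i}-b_i+a_i\Big)d\nu\le4\int(\sqrt{a_i}-\sqrt{b_i})^2d\nu.$$

By (9) and Pinsker's inequality, the law of $(Y_1,\dots,Y_n)$ is within $\sqrt2\,\bar H$ of $G^n$.

It remains to show that at least $n$ points are retained. By (4), $\varepsilon_jM_j=12\Lambda\sqrt{C_2KM_{j-1}}$. These terms grow geometrically, so their sum is at most $C\Lambda\sqrt{KN}$. Thus

$$m\ge\sum_i\alpha_i\ge\frac mN\Big(N-M_0-C\Lambda\sqrt{KN}\Big). \tag{10}$$

The Cauchy–Schwarz inequality and (9) give $E\sum_i(\alpha_i-\beta_i)\le2\bar H\sqrt m$. By Markov's inequality,

$$P\Big(\sum_i(\alpha_i-\beta_i)>\sqrt m\Big)\le2\bar H. \tag{11}$$

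Let $I_i$ indicate that $X_i$ is retained. For $u\ge0$, we have $E[e^{u(\beta_i-I_i)}\mid\mathcal G_i]\le e^{u^2\beta_i/2}\le e^{u^2\alpha_i/2}$. Iterating this bound and applying Markov's inequality yields

$$P\Big(\sum_i(\beta_i-I_i)>\sqrt{2m\Lambda}\Big)\le e^{-\Lambda}=\delta/N. \tag{12}$$

Outside the events in (11) and (12), conditions (8) and (10) give $\sum_iI_i\ge n$, so the output is $(Y_1,\dots,Y_n)$. The total error is at most

$$(2+\sqrt2)\bar H+(1+\log_2N)\,\delta/N\le4H+\delta. \qquad ∎$$

A nonnegligible shortfall prevents accurate selection even when the density is known.

**Lemma 3.** *Every selection rule of size $m$, including one that knows $f$, has error at least $1-e^{-H^2/2}$.*

*Proof.* Let the rule have error $\delta_0$. Couple its output with a sample $(Y_1^*,\dots,Y_m^*)\sim G^m$ so that the two agree with probability $1-\delta_0$. Put $\phi=\max\{1,\sqrt{mg/(Nf)}\}$. When they agree, $\prod_k\phi(Y_k^*)\le\prod_i\phi(X_i)$, because the selected indices are distinct and $\phi\ge1$. By the Cauchy–Schwarz inequality,

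$$(1-\delta_0)^2\le\left(E\sqrt{\frac{\prod_i\phi(X_i)}{\prod_k\phi(Y_k^*)}}\right)^2\le(E_f\phi)^N(E_g\phi^{-1})^m.$$

Using $1+u\le e^u$, the right side is at most

$$\exp\int_{\{mg>Nf\}}\Big[\big(\sqrt{mNfg}-Nf\big)-\big(mg-\sqrt{mNfg}\big)\Big]d\nu=e^{-H^2}.\qquad ∎$$

**Theorem 2.** *Assume (1) and (2), and let $g$ be any density. Suppose that some selection rule of size $m$, possibly designed for this particular $f$, has error at most $\delta_0$. Then for every $n$ satisfying (8), the RS algorithm has error at most $\delta+7\sqrt{\delta_0}$.*

*Proof.* We may assume $\delta_0\le1/2$. Lemma 3 gives $H^2\le-2\log(1-\delta_0)\le3\delta_0$, and Theorem 1 applies. ∎

To interpret Theorem 2, take $\delta=1/N$ and suppose that $K\log^3N=o(N)$ and $m/\log N\to\infty$. Whenever $m$ points can be selected with vanishing error using knowledge of $f$, the RS algorithm selects $(1-o(1))m$ points with vanishing error without that knowledge.

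**Remark 1.** For a uniform target on $\Omega\subset\mathbb R^q$, the condition $mg\le Nf$ reads $m\le Nf_{\min,\Omega}|\Omega|$ in terms of Lebesgue densities. Under the conditions just stated, the deviation point of Shang et al. (2023) is therefore attainable to first order.

**Remark 2.** The region in which the data suffice need not be known. The algorithm uses $m$ and $g$ only through their product, and its estimates do not depend on that product. Hence the retained points that fall in $\Omega=\{mg\le Nf\}$ are exactly those it would retain with $mg\mathbf 1_\Omega$ as input. Theorem 1 applies to them with target $G(\cdot\mid\Omega)$, nominal size $mG(\Omega)$ and $H=0$.

## 4. The Unavoidable Loss

We now show that the term of order $\sqrt{K/N}$ in (8) reflects a real cost. Define

$$\Gamma=\frac{d}{E_\nu|T|}.$$

Since $E_\nu|T|^2=d$, every feature map satisfies $\Gamma\ge\sqrt d$.

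**Theorem 3.** *Let $T$ be any feature map satisfying (1), and let $g\equiv1$. Suppose that $N\ge2$, $d\ge C\log N$ and $N\ge CK\log N$. Then there is a set $\Theta_0\subset\Theta$ with the following properties.*

*(a) For each $\theta\in\Theta_0$, a rule that knows $\theta$ selects at least $N-C\sqrt{(K/d)N\log N}$ points with error at most $1/N$.*

*(b) Every rule that does not depend on $\theta$ and has size*

$$n\ge N-\frac{\Gamma}{20}\sqrt{\frac N{\log N}}$$

*has error at least $0.9$ at some $\theta\in\Theta_0$.*

The proof shows that a subsample obtained by discarding few points remains correlated with the unknown parameter. Similar correlation statistics are used in tracing attacks (Dwork et al. 2015).

*Proof.* We write $o(1)$ for a quantity that can be made arbitrarily small by increasing the constant in the hypotheses. Put $A=200$, and draw $\theta=A\xi/\sqrt{dN}$ with $\xi\sim\mathcal N(0,I_d)$. Let $\kappa=3A\sqrt{K\log N/(dN)}$, and let $\Theta_0$ be the set on which

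$$\big||\xi|^2/d-1\big|\le d^{-1/4}\qquad\text{and}\qquad\nu(|\theta\cdot T|>\kappa)\le N^{-3}.$$

For each $x$, the prior probability that $|\theta\cdot T(x)|>\kappa$ is at most $2N^{-9/2}$. The Markov and Chebyshev inequalities show that $\Theta_0$ has prior probability $1-o(1)$.

On $\Theta_0$ we have $|\theta|\sqrt K=o(1)$. Hence $\Theta_0\subset\Theta$, and $\psi(u\theta)=(1+o(1))u^2|\theta|^2/2$ for $u=1,2$. Let $S=N^{-1/2}\sum_iT(X_i)$. The likelihood ratio of the data with respect to $\theta=0$ satisfies

$$L_\theta=\exp\big\{A\,\xi\cdot S/\sqrt d-A^2/2+o(1)\big\},\qquad E_0L_\theta^2=e^{A^2+o(1)}. \tag{13}$$

For (a), note that $f_\theta\ge1-2\kappa$ on $\{|\theta\cdot T|\le\kappa\}$. Retain each observation in this set with probability $(1-2\kappa)/f_\theta$, and reject all others. The retained points are i.i.d. from a law within $N^{-3}$ of $\nu$. Each observation is rejected with probability at most $3\kappa$, so more than $6\kappa N$ are rejected with probability at most $e^{-\kappa N}\le N^{-2}$. This proves (a).

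For (b), let $Y_1,\dots,Y_n$ be the selected points. Put $S'=N^{-1/2}\sum_kT(Y_k)$ and $\tau=E_\nu|T|$. Let $\mathcal A$ be the event that

$$|S'|^2\le100d,\qquad \sum_k|T(Y_k)|\ge n\tau-10\sqrt{Nd},$$

and let $\mathcal A_\theta=\mathcal A\cap\{\xi\cdot S'\le A\sqrt d/4\}$. For $\theta\in\Theta_0$, the Markov and Chebyshev inequalities give

$$\nu^n(\mathcal A_\theta)\ge1-0.02-32/A^2\ge0.97. \tag{14}$$

Put $\ell=(d/\log N)^{1/4}$, and let $\mathcal D$ be the event that

$$\big||S|^2/d-1\big|\le d^{-1/4},\qquad\sum_i|T(X_i)|\le N\tau+\ell\sqrt{Nd},$$

$$S\cdot T(X_i)\le5\,|T(X_i)|\sqrt{\log N}\quad\text{for all }i.$$

Under $P_0$, we have $\mathrm{Var}|S|^2\le2d+Kd/N$ and $\mathrm{Var}|T|\le d$. The first two conditions therefore hold with probability $1-o(1)$. For the third, condition on $X_i$ and project the other feature vectors on the direction of $T(X_i)$. The projections are independent and centered, have variance one, and are bounded by $\sqrt K$. By Bernstein's inequality, their sum exceeds $4\sqrt{N\log N}$ with probability at most $N^{-3}$. The remaining term is $|T(X_i)|\le\sqrt N$. Thus $P_0(\mathcal D^c)=o(1)$. By (13) and the Cauchy–Schwarz inequality, $P_\theta(\mathcal D^c)=o(1)$ uniformly on $\Theta_0$.

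On $\mathcal A\cap\mathcal D$, summing over the discarded observations gives

$$S\cdot(S-S')\le5\sqrt{\frac{\log N}N}\Big[(N-n)\tau+(\ell+10)\sqrt{Nd}\Big]\le\Big(\frac14+o(1)\Big)d.$$

Hence $S\cdot S'\ge d/2$. Fix such $S$ and $S'$, and integrate over $\xi$. Completing the square and applying Chebyshev's inequality gives

$$\begin{aligned}
E_\xi\Big[e^{A\xi\cdot S/\sqrt d-A^2/2}\,\mathbf 1\{\xi\cdot S'\le A\sqrt d/4\}\Big]
&=e^{o(1)}P\Big(\mathcal N\big(A\,S\cdot S'/\sqrt d,\ |S'|^2\big)\le A\sqrt d/4\Big)\\
&\le e^{o(1)}\,\frac{1600}{A^2}.
\end{aligned}$$

The rule does not depend on $\theta$, so $P_\theta(\mathcal A_\theta\cap\mathcal D)=E_0[L_\theta\mathbf 1_{\mathcal A_\theta\cap\mathcal D}]$. By (13) and Fubini's theorem, the prior integral of this probability over $\Theta_0$ is at most $0.04+o(1)$. Therefore $P_\theta(\mathcal A_\theta)\le0.05$ for some $\theta\in\Theta_0$. Comparison with (14) proves (b). ∎

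Suppose that $K=O(d)$ and $\log^2N\ll d\ll N/\log^4N$. On $\Theta_0$, a rule that knows the density discards only $O(\sqrt{N\log N})$ points. Every accurate rule that does not know it must discard at least a constant multiple of $\sqrt{dN/\log N}$ points, and the RS algorithm discards $O(\sqrt{dN}\log N)$. This holds for every such feature map.

**Remark 3.** In general, $K$ cannot be replaced by $d$ in (8). For $K\ge4d$, take a histogram with $d$ cells of mass $2/K$ and one cell containing the remaining mass. Its standardized indicators satisfy (1). Writing $\nu_k$ for the cell masses, we have $E_\nu|T|=\sum_k\sqrt{\nu_k(1-\nu_k)}\le3d/\sqrt K$. Hence $\Gamma\ge\sqrt K/3$, and Theorem 3 forces a loss of order $\sqrt{KN/\log N}$.

## 5. Conclusions

In log-linear models, one pass through the data suffices to select almost as many nearly i.i.d. target points as any rule could select with the true density. This holds for arbitrary targets and in nearly linear dimension. When $K=O(d)$, the worst-case number of additional points lost is $\sqrt{dN}$, up to logarithmic factors.

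The exact power of the logarithm remains open. The analysis assumes the model (2), including the bound $B$, and implementing the algorithm requires evaluating and sampling from (3). We have not optimized the constants or studied numerical performance.

## Appendix A. Initial Estimates for the RS Algorithm

This appendix proves Lemma 2. The lemma is a reduction to a Gaussian experiment in the sense of Le Cam; see Lou et al. (2024) for other nonasymptotic reductions. The first move below combines the exchange construction of Murray et al. (2006) with the acceptance rule of Barker (1965). The second controls estimates that are far from $\Theta$.

Put

$$R=\lceil8\Lambda\rceil,\qquad L=\lfloor M/R\rfloor,\qquad \sigma^2=1/R,\qquad r^2=1-\sigma^2,\qquad \omega(u)=\min\{1,e^{4\Lambda(|u|-B-2)}\}.$$

**Procedure 2 (Initial Estimate).**

*Input:* $M$ training points and $\eta=C_2\Lambda/M$.

1. Set $\lambda\gets r^{2R}\eta$ and draw $w\sim\mathcal N(0,\lambda I)$.
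2. Repeat the following round $R$ times, using $L$ new training points each time.
   - Draw $J$ uniformly from $\{0,\dots,L-1\}$.
   - For each of the first $J$ points $x$, draw $z\sim\nu$ and put $\Delta=T(x)-T(z)$. Make one of two moves, chosen by a fair coin:
     - *Exchange:* set $w\gets w+\lambda\Delta$ with probability $q=1/(1+e^{w\cdot\Delta+\lambda|\Delta|^2/2})$.
     - *Shrink:* with $u=w\cdot\Delta$, set $w\gets w-\lambda u\,\omega(u)\Delta$.
   - Add independent $\mathcal N(0,(\lambda/r^2-\lambda)I)$ noise to $w$, and set $\lambda\gets\lambda/r^2$.

*Output:* $w$.

The exchange moves may be confined to a lattice, so they control only finite differences of the density of $w$. The next lemma shows that this is enough after a small amount of smoothing. Let $\gamma$ denote standard Gaussian measure, and let

$$Ph(y)=\int h(ry+\sigma z)\,\gamma(dz),\qquad B'=2B+3.$$

**Lemma 4.** *In dimension one, let $0<t\le\sigma<1$, and let $h\ge0$ be $\gamma$-integrable. Then, with $0/0=0$,*

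$$t^2\int\frac{((Ph)')^2}{Ph}\,d\gamma\le C\left[\int_{|ts|\le B'}\big(\sqrt{h(s+t)}-\sqrt{h(s)}\big)^2d\gamma+\int_{|ts|>B'-1}(ts)^2h\,d\gamma+e^{-\sigma^2/(4t^2)}\int h\,d\gamma\right].$$

*Proof.* Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density, and put $k(v)=-\varphi'(v)=v\varphi(v)/\sigma^2$. Then $(Ph)'(y)=r\int h(s)k(s-ry)\,ds$. Define

$$\chi(v)=t\sum_{j\ge1}k(v+jt)\quad(v\ge0),\qquad \chi(v)=-t\sum_{j\ge0}k(v-jt)\quad(v<0).$$

The function $k$ is odd, and it is nonnegative and unimodal on $[0,\infty)$. Therefore

$$0\le\chi(v)\le\int_{|v|}^\infty k+t\sup_{u\ge|v|}k(u)\le(2+t|v|/\sigma^2)\varphi(v). \tag{15}$$

The quantity $tk(v)-\chi(v-t)+\chi(v)$ vanishes outside $[0,t)$. On $[0,t)$ it equals $t\sum_{j\in\mathbb Z}k(v+jt)$, and Poisson summation bounds its absolute value by

$$\sum_{l\ne0}\frac{2\pi|l|}t\,e^{-2\pi^2l^2\sigma^2/t^2}\le Ce^{-\sigma^2/t^2}\varphi(v). \tag{16}$$

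Write $v=s-ry$, and define

$$J_y=\{s:|ts|\le B',\ t|v|/\sigma^2\le B'+1\},\qquad\chi_y(s)=\chi(v)\mathbf 1_{J_y}(s),$$

$$e_y(s)=tk(v)-\chi_y(s-t)+\chi_y(s).$$

On $J_y$, the ratio $\varphi(v+t)/\varphi(v)$ lies between two positive constants. Thus (15) gives $\chi_y(s)\le C\min\{\varphi(v),\varphi(v+t)\}$. We have

$$\frac tr(Ph)'(y)=\int\chi_y(s)\big(h(s+t)-h(s)\big)ds+\int e_y(s)h(s)\,ds.$$

Factor $h(s+t)-h(s)$ as a difference of squares and apply the Cauchy–Schwarz inequality to both integrals. Since $\int\chi_y(s)(h(s+t)+h(s))\,ds\le C\,Ph(y)$, we obtain

$$\frac{t^2((Ph)'(y))^2}{Ph(y)}\le C\int\left[\mathbf 1_{\{|ts|\le B'\}}\big(\sqrt{h(s+t)}-\sqrt{h(s)}\big)^2+h(s)\frac{e_y(s)^2}{\varphi(v)^2}\right]\varphi(v)\,ds. \tag{17}$$

Now integrate over $y\sim\gamma$. Under $\gamma(dy)\varphi(s-ry)\,ds$, the variable $s$ is standard normal and $y=rs+\sigma Z$, where $Z$ is an independent standard normal. Hence

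$$tv/\sigma^2=ts-r(t/\sigma)Z.$$

If $|ts|\le B'-1$ and $|Z|\le\sigma/t$, then both $s$ and $s-t$ belong to $J_y$, and (16) gives $|e_y(s)|/\varphi(v)\le Ce^{-\sigma^2/t^2}$. In all cases, $|e_y(s)|/\varphi(v)\le C+|ts|+|Z|$. It follows that

$$E\big[e_y(s)^2/\varphi(v)^2\mid s\big]\le C(ts)^2\mathbf 1_{\{|ts|>B'-1\}}+Ce^{-\sigma^2/(4t^2)}.$$

Substitution in (17) completes the proof. ∎

*Proof of Lemma 2.* We will choose $C_2$ first and then take $C_1$ sufficiently large. In particular, $N$ is large and $\Lambda\ge1$. Throughout the procedure, $\eta/4\le\lambda\le\eta$.

Fix a round. Put $\xi=(w-\theta)/\sqrt\lambda$, let $h$ be its density with respect to $\gamma$, and write $\mathrm{Ent}(h)=\int h\log h\,d\gamma$. Moves with $\Delta=0$ have no effect. For $\Delta\ne0$, put

$$e=\Delta/|\Delta|,\qquad t=\sqrt\lambda\,|\Delta|,\qquad s=e\cdot\xi,\qquad u=w\cdot\Delta=\theta\cdot\Delta+ts.$$

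Since $t^2\le\eta K\le C_2/(C_1\Lambda^2)$, we may assume that $\Lambda t^2$ is smaller than any fixed constant and that $\sigma^2/t^2\ge16\Lambda$. Define

$$D_1=E_\Delta\int_{|ts|\le B'}\big(\sqrt{h(\xi+te)}-\sqrt{h(\xi)}\big)^2d\gamma,\qquad D_2=E_\Delta\int_{|ts|>B'-1}(ts)^2h\,d\gamma.$$

First consider the exchange move. Let $\Pi$ be the law under which $w\sim\mathcal N(\theta,\lambda I)$, $x\sim f$ and $z\sim\nu$ are independent. The map $(w,x,z)\mapsto(w+\lambda\Delta,z,x)$ is an involution that preserves $dw\,\nu(dx)\,\nu(dz)$. It multiplies the density of $\Pi$ by

$$e^{-w\cdot\Delta-\lambda|\Delta|^2/2}=q/(1-q).$$

The move therefore resamples from $\Pi$ conditionally on the orbit of this involution. It lowers the relative entropy of the triple by the mean conditional entropy of $h$ on the orbits.

For any nonnegative variable $U$, Jensen's inequality gives $E[U\log U]-EU\log EU\ge\mathrm{Var}\sqrt U$. Indeed, when $EU=1$, the left side is at least $-2\log E\sqrt U\ge1-(E\sqrt U)^2$. The decrease is thus at least

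$$E_\Pi\Big[q(1-q)\big(\sqrt{h(\xi+te)}-\sqrt{h(\xi)}\big)^2\Big]\ge cD_1,$$

because $q(1-q)\ge c$ when $|ts|\le B'$. Discarding $x$ and $z$ cannot increase relative entropy.

Next consider the shrink move with $\Delta$ fixed. It sends $s$ to $s-tu\,\omega(u)$ and leaves the other coordinates of $\xi$ unchanged. Since $0\le(u\omega(u))'\le C\Lambda\omega(u)$, its derivative lies in $[1/2,1]$. By a change of variables, the change in $\mathrm{Ent}(h)$ is the expectation under $h\,d\gamma$ of

$$-\log\big(1-t^2(u\omega(u))'\big)-ts\,u\omega(u)+\tfrac12t^2u^2\omega(u)^2.$$

This expression is at most

$$\omega(u)\Big[C\Lambda t^2+\tfrac12t^2u^2-(u-\theta\cdot\Delta)u\Big]. \tag{18}$$

If $|u|\le B+1$, then (18) is at most $Ce^{-4\Lambda}$. If $|u|>B+1$, then $(u-\theta\cdot\Delta)u\ge u^2/(B+1)$, so (18) is at most $-c\,\omega(u)u^2$. Finally, $|ts|>B'-1$ implies $|u|>B+2$, $\omega(u)=1$ and $|u|\ge|ts|/2$. Averaging over $\Delta$ and using convexity, the shrink move changes the entropy by at most $-cD_2+Ce^{-4\Lambda}$.

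We now bound $D_1+D_2$ from below. The operator $P$ is the product of its one-dimensional version along $e$ and its version on $e^\perp$. By the Cauchy–Schwarz inequality, the latter does not increase Fisher information in the direction $e$. We may therefore apply Lemma 4 on each line parallel to $e$. Integrating over these lines and over $\Delta$ gives

$$\lambda\,E_\Delta\int\frac{(\Delta\cdot\nabla Ph)^2}{Ph}\,d\gamma\le C\big(D_1+D_2+e^{-4\Lambda}\big).$$

Since $x$ and $z$ are independent, $E\Delta\Delta^\top\succeq\mathrm{Cov}_\nu T=I$. The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $2\,\mathrm{Ent}(\tilde h)\le\int|\nabla\tilde h|^2/\tilde h\,d\gamma$ for every smooth density $\tilde h$. The left side above is consequently at least $2\lambda\,\mathrm{Ent}(Ph)$. By convexity, the density $h^+$ after one move satisfies

$$\mathrm{Ent}(h^+)\le\mathrm{Ent}(h)-c\lambda\,\mathrm{Ent}(Ph)+Ce^{-4\Lambda}. \tag{19}$$

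The constants in (19) do not depend on $C_1$ or $C_2$.

Let $h_l$ be the density after $l$ moves of the round. The final noise step replaces the standardized estimate by $r\xi+\sigma Z$ with $Z\sim\gamma$. The next round therefore starts from the density $h_{\mathrm{new}}=L^{-1}\sum_{l<L}Ph_l$. Summing (19) and using convexity gives

$$\mathrm{Ent}(h_{\mathrm{new}})\le\frac{\mathrm{Ent}(h_0)}{c\lambda L}+\frac{Ce^{-4\Lambda}}\lambda.$$

We have $\lambda L\ge C_2/72$. Choose $C_2\ge4$ so that $c\lambda L\ge2$. Then $1/\lambda\le N\le e^\Lambda$, so each round at least halves the entropy, up to an additive $Ce^{-3\Lambda}$.

The initial entropy is $|\theta|^2/(2\lambda)\le B^2e^\Lambda$, because $|\theta|^2=\mathrm{Var}_\nu(\theta\cdot T)\le B^2$. After $R$ rounds, $\lambda=\eta$ and the entropy is at most

$$2^{-R}B^2e^\Lambda+Ce^{-3\Lambda}\le2e^{-2\Lambda},$$

provided that $C_1$ is sufficiently large. Pinsker's inequality gives total variation distance at most $e^{-\Lambda}=\delta/N$. ∎

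## References

Axelrod B, Garg S, Han Y, Sharan V, Valiant G (2024) On the statistical complexity of sample amplification. *Annals of Statistics* 52(6).

Barker AA (1965) Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics* 18:119–133.

Benaïm M, Gauthier CE (2017) Self-repelling diffusions on a Riemannian manifold. *Probability Theory and Related Fields* 169:63–104.

Block A, Polyanskiy Y (2023) The sample complexity of approximate rejection sampling with applications to smoothed online learning. *Conference on Learning Theory*. arXiv:2302.04658.

Bolsinova M, Maris G, Hofman AD, van der Maas HLJ, Brinkhuis MJS (2022) Urnings: A new method for tracking dynamically changing parameters in paired comparison systems. *Journal of the Royal Statistical Society, Series C* 71(1):91–118.

Canonne CL, Gouleakis T, Rubinfeld R (2018) Sampling correctors. *SIAM Journal on Computing* 47(4):1373–1423.

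Dwork C, Roth A (2014) The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4):211–407.

Dwork C, Smith A, Steinke T, Ullman J, Vadhan S (2015) Robust traceability from trace amounts. *IEEE Symposium on Foundations of Computer Science*, 650–669.

Gross L (1975) Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97(4):1061–1083.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley).

Kurennoy A, Yarullin R, Reid F (2026) Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Lou M, Bresler G, Pananjady A (2024) Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Murray I, Ghahramani Z, MacKay DJC (2006) MCMC for doubly-intractable distributions. *Conference on Uncertainty in Artificial Intelligence*, 359–366.

Shang B, Apley DW, Mehrotra S (2023) Diversity subsampling: Custom subsamples from large data sets. *INFORMS Journal on Data Science* 2(2):161–182. We refer to the June 2022 version, arXiv:2206.10812.

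Skare Ø, Bølviken E, Holden L (2003) Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics* 30(4):719–737.

von Neumann J (1951) Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12:36–38.

Xie SM, Santurkar S, Ma T, Liang P (2023) Data selection for language models via importance resampling. *Advances in Neural Information Processing Systems* 36.

Younes L (1988) Estimation and annealing for Gibbsian fields. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 24(2):269–294.
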